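# One Generation of Fitness Values Solves Markov Decision Processes with Three or More Actions and Generic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary methods for stochastic dynamic programming rate a deterministic policy by its fitness, the expected discounted cost from an initial distribution. We consider an unknown Markov decision process with $n$ states, $k\ge3$ actions, arbitrary transition probabilities and discount factor, and a positive initial distribution. For all costs outside a null set, we show that the exact fitness values of $1+n^2(k-1)$ fixed policies determine those of all $k^n$ policies and give an optimal policy through one linear program. If $2n$ of the costs are randomly perturbed, logarithmically many bits of each value give a near-optimal policy with high probability, in time polynomial in $n$, $k$ and the number of bits. With more bits, the same holds for two actions and rational dynamics. We also show that no fixed list can be much shorter, that precision logarithmic in the horizon is necessary, and that polynomially many values in one generation cannot handle all costs.

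**Key words:** Black-box optimization, Direct policy search, Epistasis, Honey-bees policy iteration, Markov decision process, Smoothed analysis

## 1. Introduction

Evolutionary algorithms solve Markov decision processes (MDPs) by mutating and recombining policies. Chang [2] adapted the honey-bees metaheuristic in this way, following evolutionary policy iteration [3]. The metaheuristic sees only a scalar fitness. The adapted algorithm, Honey-Bees Policy Iteration (HBPI), also uses policy switching, which compares policies state by state. Chang proved convergence with probability one and left its speed open. Behind that question lies a more basic one: can an MDP be solved efficiently from the fitness of its policies?

The published guarantees weaken as the discount factor $\gamma$ tends to one. Policy iteration is polynomial in the horizon $H=1/(1-\gamma)$ [19], but it is exponential in general [6, 11], even on deterministic MDPs [20]. Whole classes of ranking-based rules are superpolynomial [4]. The Random-Facet method [9, 13, 16] uses only comparisons between neighboring policies and has a subexponential bound, and a superpolynomial lower bound has been announced for the abstract problem that it solves [7]. Linear programming is polynomial in $\log H$ [14], but it needs the model. When only the sampled total reward of each episode is observed, regret is in general exponential in the horizon [21].

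In this paper, we show that, for generic costs, the fitness values of the single and double mutants of any one policy contain the entire Bellman equation. The algorithm observes no state, transition, one-step cost or value vector, and it evaluates only deterministic stationary policies. Assuming a positive initial distribution, we prove the following.

- For $k\ge3$ actions, every transition law, every discount factor and all costs outside a null set, one generation of $1+n^2(k-1)$ exact fitness values yields an optimal policy (Theorem 3.1).
- If $k\ge3$ and $2n$ of the costs are independently perturbed by amounts of order $\sigma$, approximate values yield a near-optimal policy with high probability. The running time depends on $H$ and $1/\sigma$ only through a polynomial in their logarithms (Theorem 3.2). Theorem 3.3 extends this to two actions when the dynamics are rational.
- The length of the list is optimal up to a factor of about four, and about $\log_2(H/n)$ bits of precision are too few. Policy switching alone needs $\Omega(n/\log n)$ generations of polynomial size, even for generic costs (Section 4).

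The perturbation may be exponentially small, so small that it changes no strict comparison between policies. To our knowledge, no published method based on fitness alone has a running time polynomial in $n$, $k$ and $\log H$, even under such a perturbation. We do not obtain a polynomial-time algorithm for the exceptional costs.

Learning an instance from queries that change two positions is a known device in black-box complexity [5]. The deviation of a double mutant from additivity, called epistasis, is used in linkage detection [10, 17]. Those techniques exploit interactions of bounded order, whereas the fitness of an MDP is a ratio of determinants and can have interactions of every order. Our starting point is that its epistasis nevertheless satisfies a *linear* equation whose unknowns determine the Bellman equation. The perturbation model is the bounded-density model of Beier and Vöcking [1].

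Section 2 derives this linear equation and shows when it can be solved. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Fitness Values and the Bellman Equation

### 2.1. PRELIMINARIES

Let $(X,A,P,C)$ be an MDP with $|X|=n\ge2$, $A=\{0,\dots,k-1\}$, $k\ge2$, and discount factor $\gamma\in(0,1)$. A policy is a map $\pi:X\to A$, and $V^\pi$ is its vector of expected discounted costs. Given an initial distribution $\delta$ with all $\delta(x)>0$, the *fitness* of $\pi$ is $J^\pi=\delta\cdot V^\pi$. Let $V^*$ be the optimal value vector and $J^*=\delta\cdot V^*$. Because $\delta$ is positive, $J^\pi=J^*$ if and only if $V^\pi=V^*$.

The *occupancy* of $x$ under $\pi$ is
$$d^\pi(x)=\sum_{j\ge0}\gamma^j\Pr\{x_j=x\},\qquad x_0\sim\delta .$$
It does not depend on the costs, and $\delta(x)\le d^\pi(x)\le H$. Fix a number
$$\Lambda\ge H/\min_x\delta(x).$$
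Then $n\le\Lambda$, and every occupancy and every ratio of two occupancies lies in $[1/\Lambda,\Lambda]$.

For $W\in\mathbb R^X$, define the Bellman residual
$$R_W(x,a)=C(x,a)+\gamma\sum_yP(x,a)(y)W(y)-W(x).$$
Recall that $R_{V^*}\ge0$ and that $V^\pi$ is the unique $W$ with $R_W(x,\pi(x))=0$ for all $x$ [18]. We use the performance difference identity (see, e.g., [12])
$$J^\pi-\delta\cdot W=\sum_xd^\pi(x)R_W(x,\pi(x)).\tag{1}$$
It follows from $(d^\pi)^{\top}(I-\gamma P_\pi)=\delta^{\top}$ and $J^\pi=\sum_xd^\pi(x)C(x,\pi(x))$, where $P_\pi$ is the transition matrix of $\pi$. Norms without a subscript are maximum norms.

### 2.2. SINGLE MUTANTS

Fix any policy, the *queen*, and rename the actions so that it takes action $0$ everywhere. The superscript $0$ refers to the queen. The superscript $xa$ refers to the *single mutant* that takes $a$ at $x$, and $xa,yb$ to the *double mutant* that also takes $b$ at $y\ne x$. Define
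$$f_{xa}=J^{xa}-J^0,\qquad u_{xa}(y)=\frac{d^0(y)}{d^{xa}(y)}\quad(y\ne x),$$
and the affine functions
$$s_{xa}(t)=f_{xa}-t_x-\sum_{y\ne x}\Bigl(1-\frac1{u_{xa}(y)}\Bigr)t_y,\qquad t\in\mathbb R^X.\tag{2}$$
In particular, $s_{x0}(t)=-t_x$. These functions are the Bellman residuals in other coordinates.

**LEMMA 2.1.** *The formula $t_y=-d^0(y)R_W(y,0)$ defines an affine bijection $W\mapsto t$, under which*
$$\delta\cdot W=J^0+\sum_yt_y,\qquad s_{xa}(t)=d^{xa}(x)R_W(x,a).$$
*For every policy $\pi$ there are weights $\lambda^\pi_x\in[1/\Lambda,\Lambda]$ such that, for all $t$,*
$$J^\pi-J^0-\sum_yt_y=\sum_x\lambda_x^\pi\,s_{x\pi(x)}(t).\tag{3}$$

*Proof.* The map is bijective because $I-\gamma P_0$ is invertible and $d^0>0$. Applying (1) to the queen gives the formula for $\delta\cdot W$. Applying it to the mutant $xa$ gives
$$f_{xa}-\sum_yt_y=d^{xa}(x)R_W(x,a)-\sum_{y\ne x}\frac{t_y}{u_{xa}(y)},$$
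which is the formula for $s_{xa}$. Finally, (1) for $\pi$ is (3) with $\lambda^\pi_x=d^\pi(x)/d^{x\pi(x)}(x)$. □

Taking $t=0$ gives $f_{xa}=d^{xa}(x)R_{V^0}(x,a)$. Hence, for $a\ne0$,
$$f_{xa}=d^{xa}(x)\,C(x,a)+\text{a term involving only the costs of action }0.\tag{4}$$
The numbers $f_{xa}$ are observed directly. It remains to find the ratios $u_{xa}(y)$.

### 2.3. DOUBLE MUTANTS

For a double mutant $xa,yb$, write
$$f=f_{xa},\quad g=f_{yb},\quad h=J^{xa,yb}-J^0,\quad u=u_{xa}(y),\quad v=u_{yb}(x),$$
and put $p=1-1/u$ and $q=1-1/v$. The quantities
$$\alpha=h-f,\qquad\beta=h-g,\qquad e=h-f-g$$
can be computed from fitness values. The last one is the epistasis.

**LEMMA 2.2.** *We have*
$$(u-1)\alpha+(v-1)\beta=-e.\tag{5}$$
*Moreover, $1-pq\ge\Lambda^{-2}$ and*
$$\alpha=\frac{1-p}{1-pq}\,(g-qf),\qquad\beta=\frac{1-q}{1-pq}\,(f-pg),\tag{6}$$
*where both fractions lie in $[1/\Lambda,\Lambda]$.*

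*Proof.* Let $t$ correspond to the value vector of the double mutant. By Lemma 2.1, $t$ vanishes outside $\{x,y\}$, and
$$h=t_x+t_y,\qquad f=t_x+pt_y,\qquad g=qt_x+t_y.\tag{7}$$
Thus $t_y=u\alpha$ and $t_x=v\beta$. Therefore $u\alpha+v\beta=h$, which is (5).

Apply (3) to the double mutant and compare the coefficients of the variables $t_x$ and $t_y$. This gives $\lambda_x+q\lambda_y=1$ and $p\lambda_x+\lambda_y=1$, so
$$(1-pq)\lambda_x=1-q,\qquad(1-pq)\lambda_y=1-p.$$
Since $1-p\ge1/\Lambda$, the stated bounds follow. Solving (7) gives (6). □

Equation (5) has two unknowns. However, $u$ does not depend on $b$, and $v$ does not depend on $a$. If $k\ge3$, the four double mutants with $a,b\in\{1,2\}$ therefore give four equations in four unknowns. Adding the subscripts $a,b$ to the notation above, we obtain
$$E\omega=-\mathbf e,\qquad
E=\begin{pmatrix}\alpha_{11}&0&\beta_{11}&0\\ \alpha_{12}&0&0&\beta_{12}\\0&\alpha_{21}&\beta_{21}&0\\0&\alpha_{22}&0&\beta_{22}\end{pmatrix},\qquad
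\omega=\begin{pmatrix}u_1-1\\u_2-1\\v_1-1\\v_2-1\end{pmatrix},\tag{8}$$
where $\mathbf e=(e_{11},e_{12},e_{21},e_{22})^{\top}$.

For some transition laws, $E$ is singular for all costs. The next lemma shows that this happens only when $\omega=0$. It also shows that $E$ is unlikely to be nearly singular unless $\omega$ is nearly zero. This is why no assumption on the transition law is needed.

**LEMMA 2.3.** *Fix all data except the four costs $C(x,1)$, $C(x,2)$, $C(y,1)$, $C(y,2)$.*

*(i) If $\omega\ne0$, then $\det E$ is a nonzero polynomial of degree four in these costs.*

*(ii) Let these costs be independent, with densities at most $1/\sigma$. For each $r>0$, with probability at least $1-8\Lambda r/\sigma$,*
$$|\det E|\ge\Lambda^{-7}r^4\|\omega\|.$$

*Proof.* The vector $\omega$ does not depend on the costs, and we may assume that it is nonzero. Exchanging the two states, or actions $1$ and $2$ at one state, preserves $|\det E|$. We may therefore assume $|u_1-1|=\|\omega\|$, so that $|p_1|\ge\|\omega\|/\Lambda$.

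Up to sign, $\det E=\alpha_{11}\alpha_{22}\beta_{12}\beta_{21}-\alpha_{12}\alpha_{21}\beta_{11}\beta_{22}$. By (6), this equals $\Gamma\Phi$, where
$$\Gamma=\frac{(1-p_1)(1-p_2)(1-q_1)(1-q_2)}{\prod_{a,b}(1-p_aq_b)}\ge\Lambda^{-4}$$
and
$$\begin{aligned}\Phi={}&(g_1-q_1f_1)(g_2-q_2f_2)(f_1-p_1g_2)(f_2-p_2g_1)\\&-(g_2-q_2f_1)(g_1-q_1f_2)(f_1-p_1g_1)(f_2-p_2g_2).\end{aligned}$$
The polynomial $\Phi$ is quadratic in $g_2$. Expanding, the coefficient of $g_2^2$ is
$$\Phi_1=g_1\Phi_2+q_1(p_1-p_2)f_1f_2,\quad\text{where}\quad\Phi_2=p_2(1-p_1q_1)f_1-p_1(1-p_2q_1)f_2.$$
The coefficient $c$ of $f_2$ in $\Phi_2$ satisfies $|c|\ge\Lambda^{-3}\|\omega\|$ by Lemma 2.2. Together with (4), this proves (i).

In (ii), the variables $f_1,f_2,g_1,g_2$ are independent with densities at most $\Lambda/\sigma$, by (4). Factoring over $\mathbb C$ shows that a monic polynomial of degree $j$ has modulus at least $r^j$ outside a real set of measure at most $2jr$. Condition on $f_1$ and reveal $f_2,g_1,g_2$ in this order. We obtain in turn
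$$|\Phi_2|\ge|c|r,\qquad|\Phi_1|\ge|c|r^2,\qquad|\Phi|\ge|c|r^4,$$
with total failure probability at most $(2+2+4)\Lambda r/\sigma$. □

## 3. One-Generation Policy Search

### 3.1. ALGORITHM DESCRIPTION

Figure 1 describes the algorithm for $k\ge3$. Each reported fitness value may have an arbitrary error of size at most $\nu$, and hats mark quantities computed from reported values. For exact values we take $\nu=\rho=0$ and omit the projection onto $[1/\Lambda,\Lambda]$. The algorithm then needs to know only $n$ and $k$.

> **One-Generation Policy Search (OGPS)**, with parameters $\nu,\rho,\Lambda$
>
> - **Brood Evaluation:** Obtain the fitness of the queen and of all single mutants. For all $x\ne y$, obtain the fitness of $xa,yb$ for $a,b\in\{1,2\}$, and of $xa,y1$ for $a\ge3$.
> - **Pair Reconstruction:** For each pair $\{x,y\}$, choose $\hat\omega$ of least norm subject to $\|\hat E\hat\omega+\hat{\mathbf e}\|\le4\Lambda\nu$. This gives $\hat u_{xa}(y)$ and $\hat u_{ya}(x)$ for $a=1,2$.
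> - **Remaining Actions:** For $a\ge3$ and $y\ne x$, use the mutant $xa,y1$ to set
> $$\hat u_{xa}(y)=1-\bigl(\hat e+(\hat u_{y1}(x)-1)\hat\beta\bigr)/\hat\alpha .$$
> Project all the $\hat u$ onto $[1/\Lambda,\Lambda]$. Form $\hat s_{xa}$ by (2), with $\hat s_{x0}(t)=-t_x$.
> - **New Queen:** Let $\hat t$ maximize $\sum_xt_x$ subject to $t\le0$ and $\hat s_{xa}(t)\ge-\rho$ for all $x,a$. Output a policy with $\hat\pi(x)\in\arg\min_a\hat s_{xa}(\hat t)$.

*Figure 1.* One-generation policy search.

The list of policies is fixed in advance. Its length is
$$1+n(k-1)+4\binom n2+n(n-1)(k-3)=1+n^2(k-1).$$

### 3.2. CONVERGENCE ANALYSIS

We first analyze the *New Queen* step.

**LEMMA 3.1.** *Suppose that $|\hat s_{xa}(t)-s_{xa}(t)|\le\rho$ for all $x,a$ whenever $\|t\|_1\le J^0-J^*$. Then $J^{\hat\pi}\le J^*+6\Lambda^5\rho$.*

*Proof.* Let $t^*$ correspond to $V^*$. Then $t^*\le0$, $\sum_xt^*_x=J^*-J^0$, and all $s_{xa}(t^*)\ge0$. So $t^*$ is feasible. The program is bounded, and its solution satisfies $\sum_x\hat t_x\ge J^*-J^0$. Hence $\|\hat t\|_1\le J^0-J^*$, and all $s_{xa}(\hat t)\ge-2\rho$.

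For an optimal policy $\pi^*$, (3) gives
$$-2\Lambda^2\rho\le\sum_x\lambda_x^{\pi^*}s_{x\pi^*(x)}(\hat t)=J^*-J^0-\sum_x\hat t_x\le0.\tag{9}$$
Each term of the first sum is at least $-2\Lambda\rho$, so each is at most $2\Lambda^2\rho$. Thus $s_{x\pi^*(x)}(\hat t)\le2\Lambda^3\rho$. By the choice of $\hat\pi$,
$$s_{x\hat\pi(x)}(\hat t)\le2\Lambda^3\rho+2\rho\le4\Lambda^3\rho.$$
Now (3) gives $J^{\hat\pi}-J^0-\sum_x\hat t_x\le4\Lambda^5\rho$. Combining this with (9) proves the claim. □

#### 3.2.1. Exact Fitness Values

**THEOREM 3.1.** *Let $k\ge3$. Fix arbitrary $P$, $\gamma$, $\delta>0$ and all costs other than the $2n$ numbers $C(x,1),C(x,2)$, $x\in X$. There is a nonzero polynomial $Q$ in these $2n$ numbers, of degree at most $n(n-1)(k-1)$, with the following property. Whenever $Q\ne0$, the $1+n^2(k-1)$ exact fitness values determine $J^\pi$ for every policy $\pi$, and OGPS outputs an optimal policy. It uses $O(n^2k)$ arithmetic operations and solves one linear program with $n$ variables and $nk$ constraints.*

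*Proof.* Let $Q$ be the product of $\det E$ over the pairs with $\omega\ne0$ and of $\alpha$ over the mutants $xa,y1$ with $a\ge3$. The factors of the first kind are nonzero quartics by Lemma 2.3. A factor of the second kind equals $J^{xa,y1}-J^{xa}$. It is affine in the costs, and the coefficient of $C(y,1)$ is $d^{xa,y1}(y)\ge1/\Lambda$. Hence $Q$ is a nonzero polynomial satisfying the degree bound.

Suppose $Q\ne0$ at the given costs. For each pair, either $\omega=0$ or (8) has a unique solution. In both cases $\hat\omega=\omega$: it is zero if $\mathbf e=0$, and $-E^{-1}\mathbf e$ otherwise. Equation (5) then gives the remaining ratios exactly. So $\hat s=s$, and $\hat\pi$ is optimal by Lemma 3.1.

Finally, for any $\pi$, Lemma 2.1 shows that the equations $s_{x\pi(x)}(t)=0$, $x\in X$, have a unique solution, and that it satisfies $J^\pi=J^0+\sum_xt_x$. □

**REMARK 1.** Since $f_{xa}$ has the sign of $R_{V^0}(x,a)$, a policy is optimal exactly when none of its single mutants has smaller fitness. A second generation of $1+n(k-1)$ exact evaluations therefore decides whether the output is optimal, without any assumption on the costs.

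#### 3.2.2. Approximate Fitness Values

**THEOREM 3.2.** *Let $k\ge3$ and let all costs lie in $[0,1]$. Suppose that the $2n$ costs $C(x,1),C(x,2)$ are independent with densities at most $1/\sigma$. All other data, with $\delta>0$, are fixed and arbitrary. For $\varepsilon,\theta\in(0,1)$, run OGPS with*
$$\rho=\frac{\varepsilon}{6\Lambda^5},\qquad\nu=\Bigl(\frac{\varepsilon\sigma^3\theta^3}{12000\,k^3\Lambda^{24}}\Bigr)^2.$$
*With probability at least $1-\theta$, we have $J^{\hat\pi}\le J^*+\varepsilon$ for every choice of evaluation errors of size at most $\nu$. Thus $O(\log(k\Lambda/(\varepsilon\sigma\theta)))$ bits of each fitness value suffice, and the running time is polynomial in this number, $n$ and $k$.*

*Proof.* Put $r=\sigma\theta/(2k\Lambda^3)$. We require the conclusion of Lemma 2.3(ii) for every pair, and $|\alpha|\ge r$ for every mutant $xa,y1$ with $a\ge3$. In the latter case the coefficient of $C(y,1)$ in $\alpha$ is at least $1/\Lambda$, so each such requirement fails with probability at most $2\Lambda r/\sigma$. The total failure probability is at most
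$$\Bigl(8\binom n2+2n(n-1)(k-3)\Bigr)\frac{\Lambda r}{\sigma}\le\frac{2k\Lambda^3r}{\sigma}=\theta.$$
Assume that all the requirements hold.

The errors in $\alpha$ and $\beta$ are at most $2\nu$, and the error in $e$ is at most $4\nu$. Hence
$$\|(\hat Ew+\hat{\mathbf e})-(Ew+\mathbf e)\|\le4\Lambda\nu\quad\text{whenever }\|w\|\le\Lambda-1.\tag{10}$$
Since $\|\omega\|\le\Lambda-1$, the true vector is feasible in *Pair Reconstruction*. Therefore $\|\hat\omega\|\le\|\omega\|$. Applying (10) to $\hat\omega$ gives $\|E(\hat\omega-\omega)\|\le8\Lambda\nu$.

If $\omega=0$, then $\hat\omega=0$. Otherwise, since the entries of $E$ have modulus at most $\Lambda$, Cramer's rule and Lemma 2.3 give
$$\|E^{-1}\|\le\frac{24\Lambda^3}{|\det E|}\le\frac{24\Lambda^{10}}{r^4\|\omega\|}.$$
The unknown factor $\|\omega\|$ now cancels:
$$\|\hat\omega-\omega\|^2\le2\|\omega\|\,\|\hat\omega-\omega\|\le384\Lambda^{11}r^{-4}\nu.$$
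In both cases, $\|\hat\omega-\omega\|\le\eta$, where $\eta=20\Lambda^6r^{-2}\sqrt\nu$.

In *Remaining Actions* we have $|\hat\alpha|\ge r/2$, $|\hat\beta|\le2\Lambda$, and
$$\hat\alpha(\hat u-u)=-\bigl[\hat e+(u-1)\hat\alpha+(v-1)\hat\beta\bigr]-(\hat v-v)\hat\beta .$$
By (5), the bracket has modulus at most $4\Lambda\nu\le\Lambda\eta$. So every ratio is estimated within $6\Lambda\eta/r$. Projection does not increase this error, and afterwards
$$|1/\hat u-1/u|\le6\Lambda^3\eta/r=120\Lambda^9r^{-3}\sqrt\nu .$$
The error in each $f_{xa}$, at most $2\nu$, is smaller still. For $\|t\|_1\le J^0-J^*\le\Lambda$, we conclude that
$$|\hat s_{xa}(t)-s_{xa}(t)|\le240\Lambda^{10}r^{-3}\sqrt\nu\le\rho.$$
Lemma 3.1 gives the bound on $J^{\hat\pi}$. All steps are arithmetic operations or linear programs on numbers with $O(\log(1/\nu))$ bits, so they take polynomial time [14]. □

**REMARK 2.** A large action space need not be enumerated. Suppose that, in every state, the action selection distribution $\xi$ of HBPI gives mass at least $\zeta$ to the actions with $R_{V^*}(x,a)\le\varepsilon/H$. Draw $\lceil\zeta^{-1}\ln(n/\theta)\rceil$ actions from $\xi$ and add actions $0,1,2$. By (1), the restricted MDP contains an $\varepsilon$-optimal policy with probability at least $1-\theta$. Under the assumptions of Theorem 3.2, OGPS on this restriction is $2\varepsilon$-optimal with probability at least $1-2\theta$. It uses $O(n^2\zeta^{-1}\log(n/\theta))$ evaluations, independently of $k$ and $\gamma$.

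#### 3.2.3. Two Actions

For $k=2$, each pair of states supplies only one equation (5). If the dynamics are rational, this equation still identifies both unknowns when it is read at higher precision. The argument is in the spirit of Frieze's analysis of random subset sum problems [8].

Let $P$, $\gamma$ and $\delta$ be rational. Let $N\ge\Lambda$ be a known integer that bounds the numerators and denominators of all occupancies. By Cramer's rule, $\log N$ can be taken polynomial in the encoding length.

**THEOREM 3.3.** *Let $k=2$, let $P$, $\gamma$ and $\delta>0$ be rational, and let all costs lie in $[0,1]$. Fix the costs $C(x,0)$, and let the costs $C(x,1)$ be independent with densities at most $1/\sigma$. For $\varepsilon,\theta\in(0,1)$, suppose that the queen and its single and double mutants are evaluated within $\nu=\varepsilon\sigma\theta/(24N^{26})$. Then, with probability at least $1-\theta$, a policy of fitness at most $J^*+\varepsilon$ can be computed in time polynomial in $n$ and $\log(1/\nu)$.*

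*Proof.* For each pair, find integers $m_0,m_1,m_2\in[1,N^4]$ with
$$|m_1\hat\alpha+m_2\hat\beta-m_0\hat h|\le6N^4\nu.$$
A solution exists because $u\alpha+v\beta=h$ and $u,v$ have numerators and denominators at most $N^2$. Integer programs in three variables are solvable in polynomial time [15]. Put $\hat u=m_1/m_0$ and $\hat v=m_2/m_0$. In the notation of (7),
$$|c_xt_x+c_yt_y|\le12N^4\nu,\qquad\text{where }c_x=\hat v/v-1,\quad c_y=\hat u/u-1.\tag{11}$$

Fix a triple of integers with $(\hat u,\hat v)\ne(u,v)$. Then $\max(|c_x|,|c_y|)\ge N^{-6}$. By (7), $c_xt_x+c_yt_y=b_1f+b_2g$, where $c_x=b_1+qb_2$ and $c_y=pb_1+b_2$. Since $|p|,|q|\le N-1$, we have $\max(|b_1|,|b_2|)\ge N^{-7}$.

The variables $f$ and $g$ are independent with densities at most $N/\sigma$. So (11) holds for this triple with probability at most $24N^{12}\nu/\sigma$. There are at most $N^{12}$ triples and $N^2$ pairs. Hence, with probability at least $1-\theta$, all ratios are recovered exactly. Lemma 3.1 with $\rho=2\nu$ completes the proof. □

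**COROLLARY 3.1.** *Consider a rational MDP with $k\ge2$, costs in $[0,1/2]$, a positive rational $\delta$, and encoding length at most a known $L$. There is $\sigma=2^{-\mathrm{poly}(L)}$ with the following property. Add an independent uniform number from $[0,\sigma]$ to each cost. Then one generation of $O(n^2k)$ fitness values of the perturbed MDP yields an exactly optimal policy of the original MDP, with probability at least $1-\theta$ and in time polynomial in $L$ and $\log(1/\theta)$.*

*Proof.* By Cramer's rule, distinct fitness values of the original MDP differ by at least some $\Delta=2^{-\mathrm{poly}(L)}$. The perturbation raises each fitness by an amount in $[0,\sigma H]$. Choose $\sigma H$ and $\varepsilon$ below $\Delta/2$, and apply Theorem 3.2 or 3.3. □

## 4. Lower Bounds

Throughout this section, $\delta$ is uniform.

### 4.1. SIZE OF THE GENERATION

**THEOREM 4.1.** *Fix $\gamma$. Suppose that a fixed list of $T$ policies, followed by a Borel function of their exact fitness values, gives an optimal policy for every $P$ and almost every $C$. Then $T\ge(k-1)\lfloor n^2/4\rfloor$.*

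*Proof.* Let $m=\lfloor n/2\rfloor$. Make the states $y_1,\dots,y_m$ absorbing, with values $v_j(a)=HC(y_j,a)$. From each other state $x$, every action leads to these $m$ states, each with positive probability. Describe such an action by
$$\phi_{xa}=\bigl(C(x,a),P(x,a)(y_1),\dots,P(x,a)(y_{m-1})\bigr)\in\mathbb R^m.$$
If a policy takes $z_j$ at $y_j$ and $a$ at $x$, its value at $x$ is $\phi_{xa}\cdot\psi(z)+\gamma v_m(z_m)$, where
$$\psi(z)=\bigl(1,\ \gamma(v_1(z_1)-v_m(z_m)),\ \dots,\ \gamma(v_{m-1}(z_{m-1})-v_m(z_m))\bigr).$$
For fixed $v$, the observed values are affine in $\phi$. Let $S(v)$ be the span of their linear parts.

By Fubini's theorem, for almost every $v$ the method is correct for almost every $\phi$. Fix such a $v$ with a unique optimal $z$. We claim that $S(v)$ contains every functional
$$F_{xaz}(\phi)=(\phi_{xa}-\phi_{x0})\cdot\psi(z),\qquad a\ne0.$$
Otherwise, some direction $w$ leaves all observations unchanged and has $F_{xaz}(w)>0$. Choose $\phi$ at which actions $0$ and $a$ tie at $x$ and all other actions at $x$ are worse. For small $\tau>0$, action $0$ is uniquely optimal near $\phi+\tau w$, and action $a$ is uniquely optimal near $\phi-\tau w$. Translation by $2\tau w$ preserves the observations. So the method errs on a set of positive measure, a contradiction.

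Each $z$ is uniquely optimal on a nonempty open set of $v$. The condition $F_{xaz}\in S(v)$ says that two matrices with entries polynomial in $v$ have equal rank. Since it holds on a set of positive measure, it holds almost everywhere. Thus, for almost every $v$, it holds for all $x,a,z$ at once. For almost every $v$, the vectors $\psi(z)$ also span $\mathbb R^m$. Hence $T\ge\dim S(v)\ge(n-m)(k-1)m$. □

### 4.2. PRECISION

The remaining bounds use variants of the standard combination lock.

**THEOREM 4.2.** *Let $H>16n$. There is a distribution over MDPs, with independent costs in $[0,1]$ of density at most $4$, and an evaluator with errors at most $n$, for which the following holds. Any adaptive randomized algorithm making $T$ evaluations finds a policy of fitness at most $J^*+H/16$ with probability at most $(T+1)k^{-(n-1)}$.*

*Proof.* Let state $0$ be absorbing, and arrange the other states in a cycle. At each cycle state, one uniformly random secret action moves to the next cycle state, and the others move to $0$. The costs are uniform on $[3/4,1]$ at state $0$ and on $[0,1/4]$ elsewhere.

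A policy that uses all the secret actions has fitness at most $5H/8$. Any other policy is absorbed within $n-1$ steps, so its fitness is within $n$ of $HC(0,\pi(0))\ge3H/4$. It is therefore more than $H/16$ from optimal. For every such policy, the evaluator reports $HC(0,\pi(0))$, which is independent of the secret. So the algorithm must guess the secret in one of its $T$ evaluations or in its output. □

Since the fitness lies in $[0,H]$, about $\log_2(H/n)$ bits are insufficient. The logarithmic dependence on $H$ in Theorem 3.2 is thus of the right order.

### 4.3. NUMBER OF GENERATIONS

Consider randomized algorithms that submit $G$ generations of at most $T$ policies and receive feedback after each generation.

**THEOREM 4.3.** *In each of the following settings, there is a distribution over MDPs on which every such algorithm finds an optimal policy with probability at most*
$$(GT+1)\,k^{-\lfloor(n-1)/(G+1)\rfloor}.$$

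*(a) The feedback is the exact fitness, and the costs need not be generic.*

*(b) The feedback consists of the signs of $V^\pi(x)-V^{\pi'}(x)$, for all states and all pairs of submitted policies. Given $P$, the cost vector has a density.*

The feedback in (b) determines the outcome of policy switching on any set of submitted policies.

*Proof.* Let $m=n-1$ and $X=\{0,\dots,m\}$, with $0$ absorbing. Choose $a^*\in A^m$ uniformly. At state $i\ge1$, action $a_i^*$ moves to $i-1$. Every other action moves to $i-1$ with probability $\kappa$, and to $0$ otherwise. Let $\ell(\pi)$ be the largest $\ell\ge0$ such that $\pi(i)=a_i^*$ for $1\le i\le\ell$. We choose the remaining data so that optimality requires $\ell(\pi)=m$, and the feedback depends only on the submitted policies and their values of $\ell$.

For (a), take $\kappa=0$, $C(1,a_1^*)=-1$, and all other costs zero. Then $V^\pi(i)=-\gamma^{i-1}$ for $1\le i\le\ell(\pi)$, and $V^\pi(i)=0$ otherwise, as required.

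For (b), take $K=8k$, $M=K^{m+2}$, $\kappa=1/M$ and $H=10M$. Let $C(i,a)=aK^i$, except that $C(1,a_1^*)=-M$. Then add an independent uniform number from $[-1/4,1/4]$ to every cost. The differences $U(i)=V^\pi(i)-V^\pi(0)$ satisfy
$$U(i)=C(i,\pi(i))-C(0,\pi(0))+\gamma\kappa_iU(i-1),$$
where $\kappa_i=1$ if $\pi(i)=a_i^*$, and $\kappa_i=\kappa$ otherwise.

If $i>\ell(\pi)$, the term $-M$ is absent from $U(i)$ or is multiplied by at most $\kappa$. Therefore
$$|U(i)-\pi(i)K^i|\le\sum_{1\le j<i}(k-1)K^j+ik+1<K^i/2.$$
If $1\le i\le\ell(\pi)$, then $\gamma^m\ge1/2$ gives $U(i)\le-M/2+K^{m+1}<-K^m$. In all cases $|U(i)|\le2M$. In particular, optimality requires $\ell(\pi)=m$.

Now compare $\pi$ and $\pi'$ at state $i$. If they differ at state $0$, their values there differ by at least $H/2>4M$, so the one with the smaller action at $0$ is better. Otherwise, let $j\le i$ be the largest state at which they differ; if there is none, their values tie. By the recursion, the comparison at $i$ agrees with that at $j$. By the bounds above, the latter is determined by $\pi(j),\pi'(j),\ell(\pi),\ell(\pi')$.

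It remains to bound algorithms that observe $\ell$. Put $b=\lfloor m/(G+1)\rfloor$, and count the output as generation $G+1$. Consider the run in which the answers in generation $j$ are $\min\{\ell(\pi),jb\}$. The policies of generation $j$ then depend on only the first $(j-1)b$ secret actions. So each has $\ell(\pi)\ge jb$ with probability at most $k^{-b}$. If none does, this run agrees with the true run and the output is not optimal. A union bound completes the proof. □

## 5. Conclusion

For at least three actions, a positive initial distribution and generic costs, we showed that the single and double mutants of one policy determine the whole fitness landscape of an MDP. One generation then gives an optimal policy for every transition law and discount factor. Under a small random perturbation of the costs, precision logarithmic in the horizon suffices for near-optimality.

Several questions remain open. For exceptional costs, Theorem 4.3 shows that many generations are needed, and we do not know whether an adaptive fitness-based algorithm can run in polynomial time. We have not treated two actions with irrational dynamics. Adaptive methods may need fewer than order $n^2k$ evaluations. Finally, our bounds count accurate evaluations, and obtaining such accuracy by Monte Carlo simulation would bring back a polynomial dependence on the horizon.
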